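# Enumeration of the Partition Set Is Nearly Optimal for Deterministic Proximal Methods in Set Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider set optimization problems whose objective map consists of $p$ selections, each the sum of a smooth and a convex vector-valued function. The proximal gradient method of Raushan, Ghosh, Anshika and Vetrivel finds a point that dominates the initial point and has stationarity measure below $\delta$ within $\Delta/\delta+1$ iterations, where $\Delta$ bounds the initial gap. Each iteration solves one convex subproblem per element of a partition set, which can have $3^{p/3}$ elements. We prove that the product of these two costs is unavoidable, up to a factor $\mathcal O(p)$, for deterministic black-box methods. If $p\ge4$ and both $\Delta/(p\delta)$ and the dimension are large enough, every such method that returns a dominating point needs $\Omega(3^{p/3}\Delta/(p\delta))$ convex subproblems. The method may combine any of the convex terms in a subproblem, and it receives the exact minimizer and optimal value. The bound holds already for two objectives, and it extends to randomized methods whose number of random bits does not depend on the dimension. With unrestricted randomization, we prove that $\Omega(3^{p/3})$ queries are needed in dimension at most $p$.

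## 1 Introduction

In the set approach to set optimization, decisions are compared through their whole image sets. Let $C\subset\mathbb R^m$ be a closed, convex, pointed and solid cone. The lower set-less relation is given by $Y\preceq^\ell Z\iff Z\subseteq Y+C$. We study the problem

$$
\preceq^\ell\text{-}\min\ H(x),\qquad H(x)=\{h^1(x),\dots,h^p(x)\},\qquad h^j=f^j+g^j, \tag{SOP}
$$

where each $f^j:\mathbb R^n\to\mathbb R^m$ is smooth and each $g^j$ is $C$-convex.

Bouza, Quintana and Tammer [1] reduced the smooth problem, near a point $x$, to a family of vector problems. This family is indexed by the *partition set* $P_x$, whose elements choose one selection for each minimal element of $H(x)$. Newton, quasi-Newton and conjugate gradient methods have been built on the same reduction [2–4].

Raushan, Ghosh, Anshika and Vetrivel [5] treated nonsmooth terms $g^j$ and gave a complexity analysis. Their method without line search reduces a stationarity measure $|\Theta_L|$ below $\delta$ in $\mathcal O(\Delta/\delta)$ iterations [5, Theorem 5.4]. This count treats the direction-finding step as one operation. In the implementation, that step solves a separate convex program for every element of $P_x$ [5, Section 6.2]. The resulting bound on the total number of convex programs is $3^{p/3}(\Delta/\delta+1)$.

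This bound looks wasteful. The set $P_x$ is large only when many selections have exactly equal values. One might expect a better method to avoid such ties, to reuse what it learned at earlier ties, or to sample a few partition elements. We show that none of these devices removes the exponential factor in the worst case. The contributions are as follows.

- For $p\geq 4$, large $\Delta/(p\delta)$ and high dimension, every deterministic method in the oracle model of Section 3 needs $\Omega(3^{p/3}\Delta/(p\delta))$ subproblems to find $x$ with $H(x)\preceq^\ell H(x^0)$ and $|\Theta_L(x)|<\delta$ (Theorem 5.1). Thus the method of [5] is optimal up to a factor $\mathcal O(p)$, and the base $3^{1/3}$ is exact.

- The same bound holds for methods with finitely many random outcomes, provided that their number does not depend on the dimension. This includes sampling from $P_x$.

- With unrestricted randomization, $\Omega(3^{p/3})$ queries are needed even for $\delta=\Delta/2$ and $n\le p$ (Theorem 5.2). For such methods we do not prove the product bound.

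- The exponential factor disappears if $m=1$, if all $g^j$ vanish, or if the output need not dominate $x^0$ (Proposition 3.1).

The closest earlier lower bounds concern scalar and vector problems. Carmon, Duchi, Hinder and Sidford [6] proved that gradient descent has optimal order for finding stationary points of smooth nonconvex functions. Sampaio [7] transferred scalar lower bounds to smooth multiobjective problems. Woodworth and Srebro [8] studied proximal oracles for convex finite sums, where the complexity is at most linear in the number of terms. Enumerating or sampling active pieces also occurs in difference-of-convex programming [9], and testing stationarity of piecewise affine functions is computationally hard [10]. We know of no earlier lower bound on the number of convex subproblems for (SOP).

We borrow the resisting oracle of [11], in the form used in [6], and the idea from [8] of distributing the links of a chain among several convex functions. The additional difficulty is that a point may become stationary merely because a small perturbation breaks a tie. Our construction has many stages, each of which hides one useful partition element. It is arranged so that directions learned in one stage cannot break the ties that matter in another.

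The article is organized as follows. Section 2 fixes the notation. Section 3 gives the oracle model and the upper bounds. Section 4 constructs the hard problems, and Section 5 proves the lower bounds. Section 6 lists the remaining questions.

## 2 Preliminaries and terminologies

We use the following notation, most of which comes from [1, 5].

- $[p]:=\{1,\dots,p\}$, $\mathbf 1:=(1,1)^\top$ and $s_+:=\max\{s,0\}$.

- $\phi(w):=\sup\{z^\top w \mid z\in C^*,\ \|z\|=1\}$, where $C^*$ is the dual cone. This function is sublinear and $C$-monotone. It satisfies $\phi(w)\le\|w\|$, and $\phi(w)\le0$ holds exactly when $w\in-C$.

- $\xi(Y):=\min_{w\in Y}\phi(w)$ for a finite set $Y$. The minimum is attained at a minimal element of $Y$.

- If $w^1,\dots,w^\omega$ are the distinct minimal elements of $H(x)$, then $P_x:=\prod_{i=1}^{\omega}\{j \mid h^j(x)=w^i\}$.

**Assumption 2.1.** The Jacobians $\nabla f^j$ are $L$-Lipschitz. The functions $g^j$ are $C$-convex and continuous on a common closed convex domain $D\ni x^0$, and they are infinite outside $D$. Moreover, $\xi(H(x^0))-\inf_{x\in D}\xi(H(x))\le\Delta$.

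For $x\in D$, $a\in P_x$ and $x+v\in D$, define

$$
\varphi_L(a,v;x):=\max_i\,\phi\big(\nabla f^{a_i}(x)^\top v+g^{a_i}(x+v)-g^{a_i}(x)\big)+\tfrac L2\|v\|^2, \tag{1}
$$

and put $\Theta_L(x):=\min_{a,v}\varphi_L(a,v;x)\le0$. A minimizer $(a,v)$ is called an *optimal pair* at $x$. Algorithm 2 of [5], with parameter $l=L$, computes an optimal pair and moves to $x+v$. It stops when $|\Theta_L(x)|$ or $\|v\|$ is small.

The first two parts of the next lemma are essentially contained in [5].

**Lemma 2.1.** *Let Assumption 2.1 hold, and let $(a,v)$ be an optimal pair at $x\in D$. Then:*

*(i) $|\Theta_L(x)|\ge\frac L2\|v\|^2$;*

*(ii) $H(x+v)\preceq^\ell H(x)$ and $\xi(H(x+v))\le\xi(H(x))+\Theta_L(x)$;*

*(iii) $|P_x|\le3^{p/3}$.*

*Proof.* The function $\varphi_L(a,\cdot\,;x)$ is $L$-strongly convex and vanishes at $0$. This gives (i).

The Taylor remainder of $f^{a_i}$ has norm at most $\frac L2\|v\|^2$. Hence $\phi(h^{a_i}(x+v)-h^{a_i}(x))\le\Theta_L(x)\le 0$ for every $i$. The points $h^{a_i}(x)$ are all the minimal elements of $H(x)$, so (ii) follows.

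Finally, $|P_x|$ is a product of positive integers with sum at most $p$, and $s\le3^{s/3}$ for every positive integer $s$. ∎

## 3 Oracle model and upper bounds

A method knows $n,C,p,L,\Delta,x^0$ and its tolerance. It learns about the functions through two kinds of queries.

**Definition 3.1.**

(i) An *evaluation* at $x\in\mathbb R^n$ returns $f^j(x)$, $\nabla f^j(x)$ and $g^j(x)$ for all $j\in[p]$.

(ii) A *subproblem* specifies $x\in\mathbb R^n$, a number $l>0$, a matrix $B\in\mathbb R^{n\times mp}$, and a real-valued convex function $\Psi$ that is $C$-nondecreasing in each of its last $p$ arguments. It returns the minimizer and the optimal value of

$$
\min_{y\in D}\ \Psi\big(B^\top y,\,g^1(y),\dots,g^p(y)\big)+\tfrac l2\|y-x\|^2. \tag{2}
$$

The *vectors of a query* are $x$ and, for a subproblem, the columns of $B$.

Minimizing (1) for one fixed $a$ is a subproblem. So are weighted sums and maxima over arbitrary subsets of the $g^j$, with arbitrary linear terms and proximal parameters. These subsets need not belong to any partition set. Computation between queries is unrestricted.

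The next definition covers both stopping tests of [5].

**Definition 3.2.** A point $x\in D$ is *$\delta$-acceptable* if $H(x)\preceq^\ell H(x^0)$ and at least one of the following holds:

- $|\Theta_L(x)|<\delta$;
- some optimal pair at $x$ satisfies $\|v\|^2<\delta/(pL)$.

**Proposition 3.1.** *Let Assumption 2.1 hold.*

*(i) Algorithm 2 of [5] finds $x$ with $H(x)\preceq^\ell H(x^0)$ and $|\Theta_L(x)|<\delta$ using at most $\Delta/\delta+1$ evaluations and $3^{p/3}(\Delta/\delta+1)$ subproblems.*

*(ii) If $m=1$, then $p(\Delta/\delta+1)$ subproblems suffice. If all $g^j$ are known to vanish, no subproblem query is needed.*

*(iii) Without the requirement $H(x)\preceq^\ell H(x^0)$, at most $p(\Delta/\delta+1)$ subproblems are needed for every $m$.*

*Proof.* By Lemma 2.1, each iteration with $|\Theta_L|\ge\delta$ lowers $\xi\circ H$ by at least $\delta$, and each iteration solves $|P_x|\le 3^{p/3}$ subproblems. This proves (i).

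If $m=1$, there is only one minimal element, so $|P_x|\le p$. If the $g^j$ vanish, one evaluation determines (1). This proves (ii).

For (iii), choose a minimal element $w$ of $H(x)$ with $\phi(w)=\xi(H(x))$. For every $j$ with $h^j(x)=w$, minimize the analogue of (1) that contains only the selection $j$. Let $\theta$ be the least value obtained. Every element of $P_x$ contains one of these selections, so $\Theta_L(x)\ge\theta$. Stop if $\theta>-\delta$. Otherwise, the step attaining $\theta$ lowers $\xi\circ H$ by at least $\delta$, as in Lemma 2.1. ∎

## 4 A family of hard problems

### 4.1 Construction

From now on, $m=2$, $C=\mathbb R^2_+$, $x^0=0$ and $p\ge4$. Fix an integer $T\ge1$ and put

$$
r:=\Big\lfloor\frac{p-1}{3}\Big\rfloor,\qquad \mathcal K:=\{1,2,3\}^r,\qquad N:=r3^r+1,\qquad\beta:=\frac1{16r}.
$$

The problem has $T$ stages. Stage $k$ has a *key* $\kappa_k=(\kappa_{k,1},\dots,\kappa_{k,r})\in\mathcal K$ and the variables $z_{k,0},\dots,z_{k,N},w_k$. We call $z_k=(z_{k,0},\dots,z_{k,N})$ the *chain* of stage $k$, and we denote its endpoints by $t_k:=z_{k,0}$ and $e_k:=z_{k,N}$. Let $W$ be the space of all these variables, with the Euclidean norm

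$$
\|u\|^2:=\sum_{k=1}^T\Big(t_k^2+e_k^2+w_k^2+\frac1N\sum_{s=1}^{N-1}z_{k,s}^2\Big).
$$

Set $w_0:=1$ and $t_{T+1}:=0$. Let $X\subset W$ be the polytope defined by

$$
w_T\ge0,\qquad w_{k-1}-w_k\ge z_{k,0}\ge z_{k,1}\ge\dots\ge z_{k,N}\ge0\quad(k\in[T]).
$$

Define

$$
F(u):=-\sum_{k=1}^T\Big(\tfrac32w_{k-1}t_k+2e_kw_k+3w_k^2\Big),\qquad G(u):=F(u)+\sum_{k=1}^Tt_k .
$$

Then

$$
\frac{\partial G}{\partial t_k}=1-\tfrac32w_{k-1},\qquad
\frac{\partial G}{\partial e_k}=-2w_k,\qquad
\frac{\partial G}{\partial w_k}=-\tfrac32t_{k+1}-2e_k-6w_k. \tag{3}
$$

The absolute row sums of the Hessian are below $10$, so $\nabla F$ and $\nabla G$ are $10$-Lipschitz. On $X$ we have $0\le w_k\le1$ and $\sum_k e_k\le\sum_kt_k\le1$. Hence $G\ge-\frac52-3T\ge-6T$ on $X$, while $G(0)=0$.

The links of each chain are assigned cyclically to $r$ groups. For $i\in[r]$ and $b\in\{1,2,3\}$, define the linear *loads*

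$$
\sigma_{k,i}(u):=\sum_{\substack{0\le s<N\\ s\equiv i\ (\mathrm{mod}\ r)}}(z_{k,s}-z_{k,s+1}),\qquad
\lambda_{k,i,b}(u):=\begin{cases}\sigma_{k,i}(u),&b=\kappa_{k,i},\\ \sigma_{k,i}(u)+2e_k,&b\ne\kappa_{k,i},\end{cases}
$$

and the convex penalties

$$
\gamma_{i,b}(u):=\frac{6T}{\beta}\Big(\max_{k\in[T]}\lambda_{k,i,b}(u)-\beta\Big)_+ .
$$

On $X$ we have $\sum_i\sigma_{k,i}=t_k-e_k$ and $0\le\lambda_{k,i,b}\le2t_k$. A stage with $t_j\le\beta/2$ therefore has no effect on the penalties. Consequently, for $u\in X$,

$$
t_j\le\beta/2\ \text{ for all } j\ne k\quad\Longrightarrow\quad \gamma_{i,\kappa_{k,i}}(u)=\min_b\gamma_{i,b}(u)\ \text{ for all } i\in[r]. \tag{4}
$$

The map $\bar H$ has domain $X$ and the selections

$$
\bar h^0:=G\,\mathbf 1,\qquad \bar h^{i,b}:=(G+\gamma_{i,b})\,\mathbf 1+7Ti\,(1,-1)^\top .
$$

The remaining $p-1-3r$ selections equal $\bar h^0+\mathbf 1$ and are never minimal.

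The smooth part of each selection is $F\mathbf 1$ plus its constant vector. The convex part is $(\sum_kt_k)\mathbf 1$ or $(\sum_kt_k+\gamma_{i,b})\mathbf 1$, restricted to $X$. We have $10\sqrt2<16$ and $\xi(\bar H(0))=0$. Also $\xi\circ\bar H\ge-6T$, because $\phi(w)$ is at least the first component of $w$. Thus $\bar H$ satisfies Assumption 2.1 with $L=16$ and $\Delta=6T$. We write $\bar\Theta$ for its stationarity measure.

Informally, the objective rewards an increase of $t_k$ once stage $k-1$ is complete. Each group absorbs a drop of $\beta$ along the chain without penalty. Further progress requires raising the whole chain, and only the selections named by $\kappa_k$ allow this. Then $w_k$ rises, forces the chain back to zero and restores the ties. The allowance $\beta$ keeps the ties intact under small perturbations of the other stages.

### 4.2 Absence of nearly stationary points

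Let $\mathcal L:=\{u\in X\mid\bar H(u)\preceq^\ell\bar H(0)\}$.

**Lemma 4.1.** *Let $u\in\mathcal L$. Then $t_k-e_k\le\frac18$ for every $k$. The partition set $P_u$ can be identified with $\prod_i\arg\min_b\gamma_{i,b}(u)\subseteq\mathcal K$. Moreover, $\bar\Theta(u)$ and the optimal pairs at $u$ are the minimum and the minimizers of*

$$
J(a,v):=\langle\nabla G(u),v\rangle+\max_{i\in[r]}\big(\gamma_{i,a_i}(u+v)-\gamma_{i,a_i}(u)\big)_++8\|v\|^2
$$

*over $a\in P_u$ and $u+v\in X$.*

*Proof.* Put $q_0:=G(u)$ and $q_i:=G(u)+\min_b\gamma_{i,b}(u)$ for $i\in[r]$. All these numbers are at least $-6T$. Every element of $\bar H(u)$ is dominated by one of the points

$$
q_i\mathbf 1+7Ti\,(1,-1)^\top,\qquad 0\le i\le r.
$$

The point with index $i'$ dominates $7Ti(1,-1)^\top\in\bar H(0)$ only if $q_{i'}\le-7T|i-i'|$. This forces $i'=i$. Hence all $q_i$ lie in $[-6T,0]$. The $r+1$ points are then pairwise incomparable, so they are exactly the minimal elements. This gives the description of $P_u$.

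From $q_i\le0$ we get $\min_b\gamma_{i,b}(u)\le6T$, and therefore $\sigma_{k,i}(u)\le2\beta$. Summing over $i$ gives $t_k-e_k\le2r\beta=\frac18$.

Finally, $\phi(s\mathbf 1)\ge s$, with equality for $s\le0$. So the function (1) is at least $J$, and it equals $J$ wherever $J\le0$. Since $J(a,0)=0$, the two functions have the same minimum and minimizers. ∎

**Definition 4.1.** Let $u\in X$, $a\in\mathcal K$ and $\eta\ge0$. An *$a$-move of size $\eta$* at $u$ is a vector $d$ such that $u+d\in X$ and

$$
\|d\|\le2\eta,\qquad\langle\nabla G(u),d\rangle\le-\frac\eta8,\qquad \lambda_{j,i,a_i}(u+d)\le\lambda_{j,i,a_i}(u)\ \text{ for all } j,i .
$$

An $a$-move does not increase any $\gamma_{i,a_i}$. Multiplying it by $\theta\in[0,1]$ gives an $a$-move of size $\theta\eta$.

**Lemma 4.2.** *Let $u\in\mathcal L$ satisfy $w_T\le\frac14$. Let $k$ be the least index with $w_k\le\frac14$, and put*

$$
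\rho(u):=1-w_{k-1}+\sum_{j>k}t_j .
$$

*(i) We have $t_j\le\rho(u)$ for all $j\ne k$. For every $a\in\mathcal K$, there is an $a$-move of size $\rho(u)$ at $u$.*

*(ii) If $\rho(u)\le\frac1{16}$, there is a $\kappa_k$-move of size $\frac1{16}$ at $u$.*

*Proof.* We repeatedly use that a vector supported on one stage, with entries bounded by $\eta$ in absolute value, has norm at most $2\eta$.

(i) Put $\mu_j:=w_{j-1}-w_j$. Then $e_j\le t_j\le\mu_j$ and $\sum_{j<k}\mu_j=1-w_{k-1}$, which gives the first claim.

Define $u+d$ by setting $z_j$ to zero for all $j\ne k$ and replacing $w_j$ by $w_{j-1}$ for $1\le j<k$. This point lies in $X$, no load increases, and $\|d\|\le2\rho(u)$.

For $j<k$ we have $w_j>\frac14$. By (3), stage $j$ contributes to $\langle\nabla G(u),d\rangle$ at most

$$
\tfrac12t_j+2w_je_j-6w_j\mu_j\le\big(\tfrac12-4w_j\big)\mu_j\le-\tfrac12\mu_j .
$$

For $j>k$ we have $w_j\le w_{j-1}\le\frac14$, and stage $j$ contributes

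$$
-\big(1-\tfrac32w_{j-1}\big)t_j+2w_je_j\le-\tfrac18t_j .
$$

Summing these estimates proves (i).

(ii) Here $w_{k-1}\ge\frac{15}{16}$, so $w_{k-1}-w_k\ge\frac{11}{16}$.

If $t_k\le\frac58$, add $\frac1{16}$ to every entry of $z_k$. The new point lies in $X$, and the loads $\lambda_{k,i,\kappa_{k,i}}=\sigma_{k,i}$ are unchanged. By (3), $\langle\nabla G(u),d\rangle\le\frac1{16}(1-\frac{45}{32})<-\frac1{128}$. This is the required move.

If $t_k>\frac58$, then $e_k>\frac12$ by Lemma 4.1. Set $z_k$ to zero and increase $w_k$ by $t_k$. The new point lies in $X$, and no load increases. Since $e_k\le t_k$,

$$
\langle\nabla G(u),d\rangle\le\tfrac12t_k+2w_ke_k-(2e_k+6w_k)t_k\le-\tfrac12t_k .
$$

This is a move of size $t_k$, which we scale down. ∎

**Proposition 4.1.** *Let $u\in\mathcal L$ satisfy $w_T=0$. Then $|\bar\Theta(u)|\ge2^{-13}/r$, and every optimal pair at $u$ satisfies $\|v\|\ge2^{-9}/r$.*

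*Proof.* Put $\eta:=2^{-9}/r$, so that $\eta\le\beta/2\le\frac1{16}$. We first find $a\in P_u$ and an $a$-move $d$ of size $\eta$ at $u$. If $\rho(u)>\beta/2$, Lemma 4.2(i) provides one for any $a\in P_u$. Otherwise, $\kappa_k\in P_u$ by (4), and Lemma 4.2(ii) applies. In both cases,

$$
\bar\Theta(u)\le J(a,d)\le-\frac\eta8+32\eta^2\le-\frac\eta{16}.
$$

Now suppose that an optimal pair $(a,v)$ has $\|v\|<\eta$, and put $u':=u+v$. By Lemma 2.1, $u'\in\mathcal L$. Also $w_T(u')\le\|v\|<\frac14$, so Lemma 4.2 applies at $u'$. Let $k$ now denote its index at $u'$.

We claim that, if $(a',v)$ is optimal, there is no $a'$-move of positive size at $u'$. Indeed, let $d$ be such a move, of size $\eta'>0$. Since $\|\nabla G(u)-\nabla G(u')\|\le10\|v\|$, for $\theta\in(0,1]$ we have

$$
\begin{aligned}
J(a',v+\theta d)-J(a',v)&\le\theta\langle\nabla G(u)+16v,d\rangle+8\theta^2\|d\|^2\\
&\le\theta\eta'\big(-\tfrac18+52\|v\|\big)+8\theta^2\|d\|^2 .
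\end{aligned}
$$

The last expression is negative for small $\theta$, which proves the claim.

By the claim and Lemma 4.2(i), $\rho(u')=0$. For $j\ne k$, it follows that $t_j(u')=0$ and $t_j(u)\le\|v\|\le\beta/2$. By (4), the index $\kappa_{k,i}$ minimizes $\gamma_{i,b}$ at both $u$ and $u'$. Hence $\kappa_k\in P_u$ and $J(\kappa_k,v)\le J(a,v)$. So $(\kappa_k,v)$ is optimal, and Lemma 4.2(ii) contradicts the claim. ∎

### 4.3 Information obtained from one query

Order the $n_0:=T(N+2)$ coordinates of $W$ by stages, and within stage $k$ as $z_{k,0},\dots,z_{k,N},w_k$. Let $U:W\to\mathbb R^n$ be a linear isometry with adjoint $U^*$. Its *columns* $U_1,\dots,U_{n_0}$ are the images of the normalized coordinate vectors. For $\alpha,\tau>0$, define

$$
H(x):=\alpha\,\bar H(u(x)),\qquad u(x):=U^*x/\tau,\qquad D:=\{x\mid u(x)\in X\}. \tag{5}
$$

For $0\le\nu\le3^r$, let $c(k,\nu)$ be the position of $z_{k,r\nu}$ in the order above. This coordinate precedes $e_k$, since $r\nu<N$. Call a query *$(k,\nu)$-blind* if its vectors are orthogonal to $U_c$ for all $c>c(k,\nu)$.

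The next lemma says that a blind subproblem tests at most one key.

**Lemma 4.3.** *Let $k\in[T]$ and $0\le\nu<3^r$, and consider a $(k,\nu)$-blind query.*

*(i) If it is an evaluation, its answer is determined by the query, the keys $\kappa_1,\dots,\kappa_{k-1}$ and the first $c(k,\nu)$ columns.*

*(ii) If it is a subproblem, let $V$ be the span of its vectors and the first $c(k,\nu+1)$ columns. Call the minimizer and the value of (2) over $D\cap V$ the restricted answer. There is a set $\mathcal E\subseteq\mathcal K$ with $|\mathcal E|\le1$ such that the true answer equals the restricted answer whenever $\kappa_k\notin\mathcal E$. Both $\mathcal E$ and the restricted answer are determined by the query, the keys $\kappa_1,\dots,\kappa_{k-1}$ and the first $c(k,\nu+1)$ columns.*

*Proof.* (i) All coordinates of $u(x)$ after position $c(k,\nu)$ vanish. In particular, $e_j=0$ for $j\ge k$, so the loads do not involve $\kappa_k,\dots,\kappa_T$. By the formula for $F$, the coordinates of $\nabla F(u(x))$ after that position vanish as well.

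(ii) The space $V$ is orthogonal to all columns after position $c(k,\nu+1)$. As in (i), the objective on $V$ therefore depends only on the stated data. Let $\zeta$ be its minimum over $D\cap V$.

Let $\mathcal E$ consist of those $a\in\mathcal K$ for which (2) has value below $\zeta$ when $\kappa_k=a$, for some choice of the later keys. If $\kappa_k\notin\mathcal E$, the restricted answer is the true one, because (2) has a unique minimizer.

Any two admissible choices of the remaining columns are related by an orthogonal map that is the identity on $V$. Such a map preserves the value of (2). Hence $\mathcal E$ does not depend on those columns.

It remains to show that $|\mathcal E|\le1$. Suppose that $a,a'\in\mathcal E$ and $a_i\ne a'_i$. In the two corresponding problems, choose points $y,y'\in D$ with objective values below $\zeta$. Write $u=u(y)$ and $u'=u(y')$, and denote the loads of the two problems by $\lambda$ and $\lambda'$. Choose $\theta\in[0,1]$ such that

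$$
\theta\,e_k(u)=(1-\theta)\,e_k(u'), \tag{6}
$$

and put $\bar y:=\theta y+(1-\theta)y'$ and $\bar u:=u(\bar y)$.

We shorten the $k$th chain of $\bar u$. Put $s_0:=r\nu$. Its drops from position $s_0$ onward are

$$
d_s:=\bar z_{k,s}-\bar z_{k,s+1}\quad(s_0\le s<N),\qquad d_N:=e_k(\bar u),
$$

and they are nonnegative. For $s_0\le s<N$, let $\pi(s)$ be the element of $\{s_0,\dots,s_0+r-1\}$ congruent to $s$ modulo $r$. Let $\pi(N)$ be the element of that set congruent to $i$. Then $\pi(s)\le s$ for all $s$.

Define $\hat u$ from $\bar u$ by setting $w_k$ and all later stages to zero, and by putting

$$
\hat z_{k,s}:=\sum_{s':\ \pi(s')\ge s}d_{s'}\qquad(s_0\le s\le N).
$$

Then $\hat u\in X$, and $\hat u$ agrees with $\bar u$ up to position $c(k,\nu)$. Every later coordinate of $\hat u$ lies between $0$ and the corresponding coordinate of $\bar u$. Those after position $c(k,\nu+1)$ vanish. In particular, the loads at $\hat u$ are the same in both problems.

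We claim that, for all $j$, $i'$ and $b$,

$$
\lambda_{j,i',b}(\hat u)\le\theta\,\lambda_{j,i',b}(u)+(1-\theta)\,\lambda'_{j,i',b}(u'). \tag{7}
$$

For $j<k$ this is an equality, and for $j>k$ the left side is zero. For $j=k$ and $i'\ne i$, the left side is $\sigma_{k,i'}(\bar u)$, so (7) holds. For $j=k$ and $i'=i$, the left side is $\sigma_{k,i}(\bar u)+e_k(\bar u)$. The index $b$ differs from $a_i$ or from $a'_i$. So the right side contains, besides $\sigma_{k,i}(\bar u)$, at least one of the terms $2\theta e_k(u)$ and $2(1-\theta)e_k(u')$. By (6), each of these equals $e_k(\bar u)$. This proves (7).

Put $\hat y:=\bar y+\tau U(\hat u-\bar u)$, so that $u(\hat y)=\hat u$. The sum $\sum_jt_j$ is no larger at $\hat u$ than at $\bar u$. Together with (7), this shows that each $g^j(\hat y)$ is componentwise at most the convex combination, with weights $\theta$ and $1-\theta$, of its values at $y$ and $y'$ in their respective problems.

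Blindness gives $B^\top\hat y=B^\top\bar y$ and $\|\hat y-x\|\le\|\bar y-x\|$. By convexity and the monotonicity of $\Psi$, the objective at $\hat y$ is below $\zeta$. Projecting $\hat y$ onto $V$ preserves $u(\hat y)$ and $B^\top\hat y$ and does not increase the distance to $x$. This contradicts the definition of $\zeta$. ∎

## 5 Complexity analysis

An *$S$-seed method* draws a seed from a distribution on at most $S$ values and then proceeds deterministically. Deterministic methods have $S=1$.

**Theorem 5.1.** *Let $p\ge4$ and $L,\Delta,\delta>0$, and suppose that*

$$
T:=\Big\lfloor\frac{\Delta}{2^{14}\,p\,\delta}\Big\rfloor\ge1 .
$$

*For all positive integers $S$ and $E$, there is a dimension $n$ with the following property. Consider any $S$-seed method on $\mathbb R^n$ that makes at most $E$ evaluations and at most*

$$
Q\le\frac{3^{p/3}\,T}{18}
$$

*subproblem queries. Then there is a problem satisfying Assumption 2.1 on which its output is $\delta$-acceptable with probability at most $\exp(-T/8)$. In particular, a deterministic method fails on this problem. The problem has $C=\mathbb R^2_+$, quadratic functions $f^j$, and piecewise linear functions $g^j$ on a polyhedron.*

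*Proof.* We use (5) with $\alpha:=2^{13}r\delta$ and $\tau^2:=16\alpha/L$. The Jacobians are $L$-Lipschitz, and the initial gap is at most $6T\alpha\le2^{14}p\delta T\le\Delta$.

We have $\Theta_L(x)=\alpha\bar\Theta(u(x))$, and the optimal steps of $H$ are the images under $\tau U$ of those of $\bar H$. Suppose that $H(x)\preceq^\ell H(0)$ and $x\perp U_{n_0}$. Proposition 4.1 gives $|\Theta_L(x)|\ge\delta$, and $\|v\|^2\ge\delta/(2rL)\ge\delta/(pL)$ for every optimal pair. Therefore,

$$
\text{no point orthogonal to } U_{n_0}\text{ is }\delta\text{-acceptable}. \tag{8}
$$

*Step 1: Simulated runs.* For every seed and every key sequence in $\mathcal K^T$, we simulate the method. A run has a state $(k,\nu)$, initially $(1,0)$. Evaluations are answered as in Lemma 4.3(i) and do not change the state.

A subproblem causes a *trial*, which tests one key. The tested key is the element of $\mathcal E$, if that element exists and has not yet been tested in stage $k$. Otherwise, it is the lexicographically first key not yet tested in that stage. There are two outcomes.

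- If the tested key differs from $\kappa_k$, the trial is a *miss*. Then $\kappa_k\notin\mathcal E$. We return the restricted answer and pass to the state $(k,\nu+1)$.

- If the tested key equals $\kappa_k$ and $k<T$, we pass to the state $(k+1,0)$ and make a new trial with the same query. If it equals $\kappa_k$ and $k=T$, we halt the run and call it *complete*.

The keys tested in one stage are distinct, so $\nu<3^r$ throughout.

*Step 2: Choice of $U$.* Take

$$
n\ge n_0+S\,3^{rT}\big((2p+1)Q+E+1\big).
$$

Choose the columns in order. Before choosing $U_c$, advance every run until it ends or needs a column that has not been chosen. Let $U_c$ be a unit vector orthogonal to the earlier columns and to all query vectors and outputs produced so far, in all runs. Such a vector exists by the choice of $n$.

A run needs at most the first $c(k,\nu)$ columns to reach the state $(k,\nu)$ and pose a query there. That query is therefore posed before any later column is chosen, so it is $(k,\nu)$-blind. It remains blind if it is carried into a later stage.

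By Lemma 4.3, every simulated answer is the true answer for the final $U$ and the keys of that run. The output of an incomplete run is orthogonal to $U_{n_0}$. By (8), the method can succeed only if its run is complete. Note that $U$ is the same for all seeds and key sequences.

*Step 3: Counting trials.* Fix a seed, and draw the keys independently and uniformly. Given $\kappa_1,\dots,\kappa_{k-1}$, the list of keys tested in stage $k$ is fixed for as long as the trials miss. Extend this list, which may be empty, to an ordering of $\mathcal K$. Let $R_k$ be the number of keys that precede $\kappa_k$ in this ordering.

Conditionally on the earlier keys, $R_k$ is uniform on $\{0,\dots,3^r-1\}$. Hence $R_1,\dots,R_T$ are independent. Each miss uses up one subproblem query, so a complete run satisfies $\sum_kR_k\le Q$.

Since $r\ge1$ and $3r\ge p-3$, we have $Q\le T(3^r-1)/4$. This is half the mean of $\sum_kR_k$. By Hoeffding's inequality, the run is complete with probability at most $\exp(-T/8)$. Averaging over the seed, we find one key sequence on which the success probability is at most $\exp(-T/8)$. ∎

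**Remark 5.1.** Combining Theorem 5.1 with Proposition 3.1 gives the following bounds on the worst-case number of subproblems that a deterministic method needs to find a dominating point. They hold for $p\ge4$, small tolerances and unrestricted dimension.

| Stopping test | Lower bound | Algorithm 2 of [5] |
|---|---|---|
| $\lvert\Theta_L(x)\rvert<\delta$ | $\Omega\big(3^{p/3}\Delta/(p\delta)\big)$ | $\mathcal O\big(3^{p/3}\Delta/\delta\big)$ |
| $\lVert v\rVert<\varepsilon$ | $\Omega\big(3^{p/3}\Delta/(p^2L\varepsilon^2)\big)$ | $\mathcal O\big(3^{p/3}\Delta/(L\varepsilon^2)\big)$ |

For the second row, take $\delta=pL\varepsilon^2$ in Theorem 5.1. The upper bound follows from Lemma 2.1(i) with $\delta=L\varepsilon^2/2$.

Theorem 5.1 does not cover methods that perturb their queries by Gaussian vectors. The next result shows that one exponentially expensive search is necessary under any randomization.

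**Theorem 5.2.** *Let $p\ge4$, $L>0$, $0<\delta\le\Delta/2$ and $n=3r+1\le p$. Consider any randomized method on $\mathbb R^n$ that makes at most $E$ evaluations and $Q$ subproblem queries. There is a problem satisfying Assumption 2.1 on which its output is $\delta$-acceptable with probability at most*

$$
\frac{3\,(3Q+E+1)}{3^{p/3}} .
$$

*The problem has $C=\mathbb R^2_+$, affine functions $f^j$, and piecewise linear functions $g^j$ on a polytope.*

*Proof.* Use the variables $t$ and $z_{i,b}$, for $i\in[r]$ and $b\in\{1,2,3\}$. Equip them with the squared norm $t^2+\frac1{2r}\sum z_{i,b}^2$ and the domain $0\le z_{i,b}\le t\le1$. For $a\in\mathcal K$, put $\psi_a:=t-\sum_iz_{i,a_i}$. For a key $\kappa\in\mathcal K$, define

$$
\gamma^\kappa:=(r+2)\max_{a\ne\kappa}(\psi_a)_+,
$$

$$
\bar h^0:=(\gamma^\kappa-t)\mathbf 1,\qquad
\bar h^{i,b}:=\big((r+2)z_{i,b}-t\big)\mathbf 1+2i\,(1,-1)^\top .
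$$

Any remaining selections equal $\bar h^0+\mathbf 1$. The smooth parts are $-t\mathbf 1$ plus the constant vectors. The initial gap is at most $1$.

Scale as in (5), with a fixed isometry $U$, $\alpha=\Delta$ and $\tau^2=\Delta/(2L)$. In the normalized variables, the quadratic term of (1) is $\frac14\|v\|^2$.

*The origin is not acceptable.* All three selections of each group are tied at the origin. Use the partition element $\kappa$ and the step with $t=1$, $z_{i,\kappa_i}=0$ and all other $z_{i,b}=1$. It gives the value $-1+\frac12$. Hence $\bar\Theta(0)\le-\frac12$, and every optimal step has $t\ge\frac12$. After scaling, $|\Theta_L(0)|\ge\delta$ and $\|v\|^2\ge\Delta/(8L)\ge\delta/(pL)$.

*Any other point is acceptable for at most one key.* A nonzero point of the domain has $t>0$. Suppose that it dominates the origin. The argument of Lemma 4.1, with the lower bound $-1$ and the spacing $2$, gives

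$$
\gamma^\kappa\le t,\qquad (r+2)\min_bz_{i,b}\le t\quad(i\in[r]).
$$

Choose $a_i\in\arg\min_bz_{i,b}$ for each $i$. Then $(r+2)\psi_a\ge2t>\gamma^\kappa$, which forces $a=\kappa$.

*Each query distinguishes few keys.* Let the *reference problem* use $\gamma:=(r+2)\max_{a\in\mathcal K}(\psi_a)_+$ in place of $\gamma^\kappa$. We have $\gamma^\kappa\le\gamma$, with equality unless $\kappa$ is the unique maximizer of $a\mapsto\psi_a$. So an evaluation differs from its reference answer for at most one key.

A subproblem differs from its reference answer only if its optimal value is strictly smaller. Suppose that this happens for two keys $\kappa,\kappa'$ that differ in at least two positions, and let $y,y'$ be the corresponding minimizers. Then $\kappa$ is the unique maximizer of $\psi_a(y)$, and $\kappa'$ is the unique maximizer of $\psi_a(y')$.

Being the unique maximizer is an open condition. Hence there is a point $\bar y=\theta y+(1-\theta)y'$ on the segment at which neither key is the unique maximizer. The maximizers at $\bar y$ form a product set, and $\{\kappa,\kappa'\}$ is not a product set. So some maximizer $a$ differs from both keys, and

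$$
\gamma(\bar y)=(r+2)\big(\psi_a(\bar y)\big)_+\le\theta\gamma^\kappa(y)+(1-\theta)\gamma^{\kappa'}(y').
$$

By convexity and the monotonicity of $\Psi$, the reference objective at $\bar y$ is below its own minimum, which is impossible. Thus any two keys that change the answer differ in exactly one position. There are at most three such keys.

Now fix the random choices of the method and run it on the reference problem. At most $3Q+E$ keys change any answer, and the output is acceptable for at most one further key. For a uniformly random key, the success probability is therefore at most $(3Q+E+1)/3^r$. Averaging over the random choices and using $3^r\ge3^{p/3}/3$ completes the proof. ∎

## 6 Conclusion and future scope

We have determined, up to a factor $\mathcal O(p)$, how many convex subproblems a deterministic black-box method needs in high dimension to find a dominating point with $|\Theta_L|<\delta$. The proximal gradient method of [5], with complete enumeration of the partition set, attains this bound. Sampling partition elements does not improve the exponential factor or the dependence on $\delta$. Under unrestricted randomization, $\Omega(3^{p/3})$ queries remain necessary.

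Three questions are left open. The first is whether the product bound holds under unrestricted randomization. The second is whether the factors $p$ and $p^2$ in Remark 5.1 can be removed. The third concerns additional information. Our oracle returns no dual solutions, and the convex terms in Theorem 5.1 have large Lipschitz constants. It would be useful to know whether dual solutions or moderate Lipschitz bounds allow a method to enumerate less often.
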